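# Two Chains of Languages Can Force a Computable Learner to Store Almost All Its Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The memory needed for identification in the limit from positive data is studied for indexed families that have a responsive, consistent and conservative (RCC) learner. Kapur and Bilardi showed that such a family, if linearly ordered by inclusion, can be learned with no stored examples. We construct an RCC learnable union of two chains of regular languages on which every computable learner that remembers only its guess and selected examples must, in the worst case, store $n-O(1)$ of $n$ examples. Whatever form its memory takes, a computable learner for this family needs $2^N$ states on some set of $N$ strings. A randomized learner with fixed positive success probability needs $2^{\Omega(N)}$. These bounds hold relative to every oracle that is not of PA degree. With any oracle of PA degree, $w-1$ stored examples suffice for every RCC learnable family of width $w$, and this number is optimal. Finally, all RCC learnable families that embed in a given partial order have computable learners with polynomially many states if and only if the order has finitely many incomparable pairs.

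## 1 Introduction

In the model of Gold (1967), a learner reads the strings of an unknown language one at a time, and its guesses must settle on a correct name for the language. Angluin (1980) determined which indexed families can be learned in this way. Kapur and Bilardi (1989) did the same for *responsive, consistent and conservative* (RCC) learners. Such a learner always has a guess that contains the data, and gives it up only when a new string refutes it.

The general learner of Kapur and Bilardi keeps every string it has read. For families linearly ordered by inclusion they found something much better (their Proposition 9): if the family is RCC learnable, then it has an RCC learner that remembers nothing but its current guess. Nested families are of interest in the theory of linguistic parameters (Manzini & Wexler, 1987), and it is natural to ask how much of this economy survives when nesting fails only slightly. The obvious measure of failure is the *width* of the family, the largest number of pairwise incomparable languages in it. A family of width $w$ is a union of $w$ chains, and for each chain a single example carries all the relevant information. One therefore expects about $w$ stored examples to be enough. We show that for computable learners this fails as badly as possible at $w=2$.

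Learning with limited memory has been studied extensively. Fulk, Jain and Osherson (1994) considered learners that store a bounded number of examples. Lange and Zeugmann (1996), whose work is the closest to ours, showed that for indexed families each additional example increases learning power, and that these learners remain weaker than conservative ones. (See also Case, Jain, Lange & Zeugmann, 1999.) Memory measured in bits was investigated by Freivalds, Kinber and Smith (1995) and by Kinber and Stephan (1995). Recently Kleinberg, Mehrotra, Saberi and Velegkas (2026) gave three languages that cannot be identified by a learner that remembers only which of them it last guessed.

The classical way to force a large memory is to combine an infinite language with all finite sets that contain an extra marker (cf. Osherson, Stob & Weinstein, 1986). That family has infinite width, and the argument against it is a counting argument, valid for noncomputable learners too. We shall see that no argument valid for noncomputable learners can force more than $w-1$ examples on an RCC learnable family of width $w$. To our knowledge, neither this exact bound nor any unbounded lower bound for an RCC learnable family of finite width was known.

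Section 2 gives the definitions. In Section 3 we show that $w-1$ examples suffice at width $w$ if the learner has an oracle of PA degree, and that no oracle makes fewer suffice in general. Section 4 contains the main result: a single family of width two on which, relative to every other oracle, $n-O(1)$ of $n$ examples must be stored in the worst case. The bound applies even to learners that are inconsistent or nonconservative, or that hide information in their guesses. Section 5 shows that randomization does not avoid exponentially many states. In Section 6 we determine how far the hypothesis of linear order can be relaxed when memory is measured by the number of states: finitely many incomparable pairs can be allowed, and no more.

## 2 Background

An *indexed family* $F=\{L_1,L_2,\ldots\}$ consists of nonempty languages over a finite alphabet $\Sigma$ such that "$x\in L_i$" is decidable. We put $L_0=\emptyset$. A *presentation* of $L$ is an infinite sequence whose set of terms is $L$.

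An *upper bound* of a finite set $S$ is a language of $F$ that contains $S$. A finite set or sequence is *admissible* if it has an upper bound. Following Kapur and Bilardi, we call a minimal upper bound an *l.u.b.*; it need not be unique. An *l.u.b. function* $f$ maps each nonempty admissible set to an index of one of its l.u.b.'s. It is *full-range* if every language of $F$ is $L_{f(S)}$ for some $S$.

A *learner* $M$ has states coded by integers, an initial state, an update function that maps a state and a string to a state, and a function that maps a state to a guess. These functions must be defined along all admissible sequences. We write $M(\sigma)$ for the state reached on the sequence $\sigma$. We say that $M$ is a learner *for* $F$ if, on every presentation of every $L\in F$, its guesses are eventually constant and name $L$. It is an *$A$-learner* if both functions are partial computable relative to the oracle $A$.

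In our lower bounds, guesses may come from any naming system in which each guess names at most one language. An *RCC learner* guesses indices of $F$. After each string its guessed language contains all strings read so far, and it changes a guess $g$ only on reading a string outside $L_g$. A family is *RCC learnable* if it is indexed and has a computable RCC learner.

**Theorem 1.** (Kapur & Bilardi (1989), Theorem 2 and Proposition 7) An indexed family is RCC learnable if and only if it has a computable full-range l.u.b. function. In particular, it is RCC learnable if its indexing is *sorted*, meaning that $L_i\subsetneq L_j$ implies $i<j$.

We use two measures of memory. The first is the usual one. The second makes no assumption about what a state contains.

**Definition 1.** An *example learner* has states $(g,W)$, where $g$ is its guess and $W$ is a finite set of stored strings. Initially $W$ is empty, and on reading $s$ it is replaced by a subset of $W\cup\{s\}$. We let $\mu_M(n)$ be the largest $|W|$ reached on an admissible sequence with at most $n$ distinct strings.

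For an arbitrary learner, $\gamma_M(N)$ is the supremum, over all sets $X$ of $N$ strings, of the number of states reached on admissible sequences over $X$, the empty sequence included. □

Every RCC learnable family has a computable example learner with $\mu_M(n)\le n$ and $\gamma_M(N)\le 2^N$. It stores the set $S$ of all strings read and guesses $\bar f(S)$, where $\bar f$ is the function constructed in Proposition 4 of Kapur and Bilardi.

We need the following lemma of Blum and Blum (1975), which does not depend on computability. If $M$ learns $L$, then there is a *locking sequence*: a finite sequence over $L$ after which no further strings of $L$ change the guess.

Finally, let $\varphi_0,\varphi_1,\ldots$ be a standard enumeration of the partial computable functions. A *$\Pi^0_1$ class* is the set of infinite paths through a computable binary tree.

**Theorem 2.** (Jockusch & Soare (1972); Jockusch (1989)) The following properties of an oracle $A$ are equivalent.

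(i) $A$ computes a member of every nonempty $\Pi^0_1$ class.

(ii) For some $k\geq2$, $A$ computes a total function $d$ with values in $\{0,\ldots,k-1\}$ such that $d(e)\ne\varphi_e(e)$ whenever $\varphi_e(e)$ is defined.

Such oracles are said to have *PA degree*. The halting problem has PA degree, and no computable set does.

## 3 Learning Families of Finite Width with an Oracle

We first make precise the sense in which one example per chain is enough.

**Definition 2.** A *chain system* of size $w$ for $F$ consists of linear orders $\le_1,\ldots,\le_w$ on $\Sigma^*$ and a map $\chi$ from the positive integers to $\{1,\ldots,w\}$ such that each $L_i$ is downward closed under $\le_{\chi(i)}$. The *maxima* of a nonempty finite set $S$ are its greatest elements $\max_1S,\ldots,\max_wS$ in these orders. □

**Proposition 1.** If an indexed family $F$ has width at most $w$ and $A$ has PA degree, then $A$ computes a chain system of size $w$ for $F$.

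*Proof.* By the theorem of Dilworth (1950), which covers infinite orders of finite width, $F$ is a union of $w$ chains. Given one of them, write $x\preceq y$ if each of its languages that contains $y$ also contains $x$. This relation is reflexive and transitive. It is total, since otherwise two languages of the chain would be incomparable. Breaking ties lexicographically gives a linear order under which every language of the chain is downward closed. So a chain system exists.

Code the orders and the graph of $\chi$ as one binary sequence. Definition 2 amounts to a computable list of conditions, each involving finitely many bits. The chain systems thus form a nonempty $\Pi^0_1$ class. □

The next construction adapts Proposition 4 of Kapur and Bilardi so that it uses only the maxima.

**Proposition 2.** Let $F$ be RCC learnable, with an $A$-computable chain system. Then $F$ has an l.u.b. function $\psi$ with the following properties.

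(a) $\psi(S)$ is $A$-computable from the maxima of $S$.

(b) Every $L\in F$ has a nonempty finite subset $T$ such that $L_{\psi(S)}=L$ for all finite $S$ with $T\subseteq S\subseteq L$.

*Proof.* Let $f$ be a computable full-range l.u.b. function, and let $D_1,D_2,\ldots$ be an effective list of the nonempty finite sets of strings. For nonempty admissible $S$, put
$$S^{\downarrow}=\{x: x\le_h \max\nolimits_h S\text{ for all }h\}.$$
Then $S\subseteq S^\downarrow$, and every upper bound of $S$ contains $S^\downarrow$. In particular $f$ is defined on the nonempty finite subsets of $S^\downarrow$. Let $\psi(S)=f(D_m)$, where $m$ is least such that
$$D_m\subseteq S^\downarrow\quad\text{and}\quad S\subseteq L_{f(D_m)}.$$
Such an $m$ exists because $S$ is on the list. Since $S\subseteq L_i$ is equivalent to $\max_{\chi(i)}S\in L_i$, property (a) holds. Every upper bound of $S$ is an upper bound of $D_m$, so $L_{f(D_m)}$ is minimal among them. Thus $\psi$ is an l.u.b. function.

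For (b), let $k$ be least such that $D_k$ is admissible and $L_{f(D_k)}=L$. If $m<k$ and $D_m\subseteq L$, then $L_{f(D_m)}$ is an l.u.b. of $D_m$ different from $L$, so it omits some $x_m\in L$. Let $T$ consist of $D_k$ and these strings $x_m$. If $T\subseteq S\subseteq L$, then $k$ satisfies both conditions above. No $m<k$ does: $D_m\subseteq S^\downarrow$ implies $D_m\subseteq L$, and then $x_m\in S- L_{f(D_m)}$. □

**Theorem 3.** (1) If $A$ has PA degree, every RCC learnable family of width at most $w$ has an RCC example $A$-learner $M$ that never stores more than $w-1$ strings. Moreover, $\gamma_M(N)=O(N^{2w-1})$.

(2) For each $w\ge2$ there is an RCC learnable family of width $w$ for which every example learner, computable or not, sometimes stores at least $w-1$ strings.

*Proof.* (1) Take a chain system and a function $\psi$ as above. The learner starts in state $(0,\emptyset)$. In state $(g,W)$ it processes a string $s$ as follows.

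```
U := W ∪ {s};
if s ∉ L_g then g := ψ(U);
W := { max_h U : h ≠ χ(g) }
```

We claim that after a nonempty set $S$ has been read, $L_g$ is an l.u.b. of $S$ and $W=\{\max_hS:h\ne\chi(g)\}$. This holds after the first string. Suppose that it holds for $S$, and that $s$ is read next.

For $h\neq\chi(g)$ we have $\max_hU=\max_h(S\cup\{s\})$. This proves the claim if $s\in L_g$. If $s\notin L_g$, then $s$ lies above all of $L_g$ in the order $\le_{\chi(g)}$, and hence above all of $S$. So $U$ and $S\cup\{s\}$ have the same maximum in that order as well. Therefore $\psi(U)=\psi(S\cup\{s\})$, and the claim follows again. In particular the learner is RCC.

Consider a presentation of $L$, at a stage when the set $T$ of Proposition 2 has been read. If $L_g=L$, the guess never changes again. Otherwise $L_g$, being an l.u.b. of the data, does not contain $L$. A string of $L-L_g$ is then still to come, and the first such string changes the guess to an index of $L$.

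Finally, every noninitial state is determined by $W$ and by the set of at most $w$ strings to which $\psi$ was last applied. This gives the bound on $\gamma_M$.

(2) We use a counting argument of the kind familiar from Lange and Zeugmann (1996). For $w=2$ the family is essentially the one in Proposition 2 of Kapur and Bilardi. Let $k=w-1$. Over the letters $a_1,\ldots,a_k,b$, take $L=a_1^+\cup\cdots\cup a_k^+$ together with the languages
$$J_{h,n}=\bigl(L-\{a_h^m:m>n\}\bigr)\cup\{b\}\qquad(1\le h\le k,\ n\ge1).$$
The family consists of $k$ mutually incomparable chains and one language incomparable with all the others. It has width $w$ and a sorted indexing.

Suppose that a learner for it stores at most $k-1$ strings. Let $\sigma$ be a locking sequence for $L$, with all exponents at most $n_0$. For each vector $(n_1,\ldots,n_k)$ with $n_0<n_h\le n_0+N$, extend $\sigma$ by all strings $a_h^m$ with $1\le m\le n_h$. These $N^k$ sequences lead to the same guess and to only $O(N^{k-1})$ stored sets.

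For large $N$, two vectors therefore lead to the same state. Say that they differ in coordinate $h$, with values $n_h\ne n'_h$. Continue both sequences with one presentation of $(L-a_h^+)\cup\{b\}$. We obtain presentations of $J_{h,n_h}$ and $J_{h,n'_h}$ with the same limiting guess, a contradiction. □

## 4 A Family of Width Two

The learner of Section 3 uses its oracle to tell which examples are the maxima. We now build a family in which this is disclosed only when some computation halts. A learner that discards an example before then is in effect predicting what the computation will not output.

Fix a computable bijection between the positive integers $j$ and the pairs $(N,e)$ with $N\ge2$ and $e\ge0$. Cut the sequence $a,a^2,a^3,\ldots$ into consecutive *blocks* $X_1,X_2,\ldots$, where $|X_j|=N$ if $j$ corresponds to $(N,e)$. Number the orderings of $X_j$ effectively from $0$ to $N!-1$.

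Call $j$ *active* if $\varphi_e(e)$ is defined and less than $N!$. In that case let $\pi_j$ be the ordering with number $\varphi_e(e)$, and let $y_j$ be its last string. The active numbers form an infinite recursively enumerable set. Let $j_1,j_2,\ldots$ be a computable enumeration of it without repetitions.

**Proposition 3.** Suppose that $A$ does not have PA degree, and let $N\ge2$. If an $A$-computable rule assigns an ordering $d(j)$ to all but finitely many blocks $X_j$ of size $N$, then $d(j)=\pi_j$ for some active $j$ among them.

*Proof.* Otherwise map $e$ to the number of the ordering $d(j)$, where $j$ corresponds to $(N,e)$. This function is defined for all but finitely many $e$, takes values below $N!$, and never agrees with $\varphi_e(e)$. Its finitely many missing values can be filled in so as to keep these properties. This contradicts Theorem 2. □

**Definition 3.** The family $F^*$ consists of the languages
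$$H_n=a^+\cup\{b^m:1\le m\le n\}\qquad(n\ge0)$$
and, for each active $j$ and $1\le i\le|X_j|$, the language
$$K_{j,i}=b^+\cup X_1\cup\cdots\cup X_{j-1}\cup\{\text{the first } i \text{ strings of }\pi_j\}.\qquad\square$$

The $H_n$ form one ascending chain, and the $K_{j,i}$ form another. No language of either chain is comparable with a language of the other. Using $j_1,j_2,\ldots$ we can index $F^*$ without repetitions so that a finite automaton for each language is computable from its index. Thus inclusion between the languages is decidable, and so is the division into two chains.

**Proposition 4.** $F^*$ is RCC learnable.

*Proof.* Given a nonempty admissible $S$, let $n$ be the largest exponent of $b$ in $S$, or $0$ if there is none. Suppose that $S$ meets $a^+$, and that the last block $X_j$ it meets has $j\in\{j_1,\ldots,j_n\}$. Then let $f(S)$ be the index of $K_{j,i}$, where $i$ is least with $S\subseteq K_{j,i}$. In all other cases let $f(S)$ be the index of $H_n$.

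The function $f$ is computable. In each case it selects the first member of a chain that contains $S$. Since the chains are mutually incomparable, this is an l.u.b. The set $\{a\}$ is mapped to $H_0$, and $\{b^n\}$ is mapped to $H_n$ for $n\geq1$. If $j=j_t$ and $x$ is the $i$th string of $\pi_j$, then $\{x,b^t\}$ is mapped to $K_{j,i}$. So $f$ is full-range, and Theorem 1 applies. □

We state the central step for general families, since it will be used again in Section 6. When a set $D\subseteq a^+$ appears as part of an input sequence, it is listed by increasing length.

**Proposition 5.** Let $M$ be an $A$-learner for a family $F$, where $A$ does not have PA degree. Let $\sigma$ be a finite, possibly empty, sequence with set of terms $C$. Suppose that for all but finitely many $j$:

(a) $C\cup X_j$ is admissible;

(b) if $j$ is active, there is a set $Z_j\supseteq C\cup X_j$ such that both $Z_j$ and $Z_j-\{y_j\}$ belong to $F$.

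Then for every $N\ge2$ there is a block $X$ of size $N$, disjoint from $C$, such that the $2^N$ states $M(\sigma D)$, $D\subseteq X$, are distinct.

*Proof.* Suppose that this fails for some $N$. All but finitely many blocks $X_j$ of size $N$ are disjoint from $C$ and satisfy (a) and (b). For each of these, (a) allows us to compute all the states $M(\sigma D)$, $D\subseteq X_j$, with oracle $A$. We can therefore find subsets $D,D'$ and a string $y\in D'-D$ such that $M(\sigma D)=M(\sigma D')$. Let $d(j)$ be the first ordering of $X_j$ that ends in $y$.

By Proposition 3, one of these $j$ is active and has $y=y_j$. Let $\rho$ be a presentation of $Z_j-\{y\}$. Then $\sigma D\rho$ is a presentation of $Z_j-\{y\}$, while $\sigma D'\rho$ is a presentation of $Z_j$. From the beginning of $\rho$ onward, $M$ passes through the same states on both. It therefore fails on one of the two languages. □

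**Theorem 4.** Suppose that $A$ does not have PA degree (for instance, that $A$ is computable), and let $M$ be an $A$-learner for $F^*$.

(1) $\gamma_M(N)\ge2^N$ for all $N\ge2$.

(2) If $M$ is an example learner, there is a constant $c$, depending on $M$, such that $\mu_M(n)\ge n-c$ for all $n$.

*Proof.* Proposition 5 applies to every finite sequence $\sigma$ over $a^+$. Condition (a) holds because $H_0=a^+$. Condition (b) holds for the blocks beyond $C$, with $Z_j=K_{j,|X_j|}$ and $Z_j-\{y_j\}=K_{j,|X_j|-1}$. Taking $\sigma$ empty proves (1).

For (2), let $\sigma$ be a locking sequence for $H_0$, and put $c=|C|$. Given $m\ge1$, choose $N\ge 2$ so large that
$$\binom Nm>2^c\sum_{i<m}\binom Ni,$$
and take the block $X$ supplied by Proposition 5. As $D$ ranges over the $m$-element subsets of $X$, the states $M(\sigma D)$ are distinct and have the same guess. So their stored sets are distinct subsets of $C\cup X$. By the inequality, one of them contains at least $m$ strings of $X$. Since $\sigma D$ has $m+c$ distinct strings, $\mu_M(m+c)\ge m$. □

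By the remark after Definition 1, part (1) is exactly optimal, and part (2) is optimal up to the additive constant. Theorems 3 and 4 together give the following characterization.

**Corollary 1.** For every oracle $A$ and every $w\ge2$, the following are equivalent.

(i) $A$ has PA degree.

(ii) Every RCC learnable family of width at most $w$ has an RCC example $A$-learner that stores at most $w-1$ strings.

(iii) $F^*$ has an example $A$-learner $M$ for which $n-\mu_M(n)$ is unbounded.

(iv) $F^*$ has an $A$-learner $M$ with $\gamma_M(N)<2^N$ for some $N\ge2$.

Thus an oracle that saves a single state on $F^*$, for a single $N\ge2$, already reduces the memory needed for $F^*$ to one stored example.

## 5 Randomized Learning

A *randomized $A$-learner* may toss fresh coins in each update. Its updates must halt with probability one along admissible sequences, and its guess is still a function of its state. It learns $F$ *with probability $p$* if, on each presentation of each $L\in F$, it converges to a name of $L$ with probability at least $p$. Here $\gamma_M$ counts the states reached with positive probability.

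We combine Proposition 3 with the standard information argument for the index problem of one-way communication (for that problem see Kremer, Nisan & Ron, 1999).

**Theorem 5.** Suppose that $A$ does not have PA degree, and let $0<p\le1$. If a randomized $A$-learner $M$ learns $F^*$ with probability $p$, then for all $N$,
$$\log_2\gamma_M(N)\ge\frac p8\left\lfloor\frac{pN}5\right\rfloor .$$

*Proof.* Let $r=\lceil4/p\rceil\le5/p$ and $m=\lfloor N/r\rfloor\geq\lfloor pN/5\rfloor$. We may assume that $m\ge1$. Divide each block $X_j$ of size $mr$ into consecutive groups $G_1,\ldots,G_m$ of size $r$. Let $T_1,\ldots,T_m$ be independent and uniform in $\{1,\ldots,r\}$. Let $D$ consist of the $T_i$ shortest strings of $G_i$ for every $i$, and let $Q$ be the state reached on $D$. The best probability of recovering $T_i$ from $Q$ is
$$\beta_i=\sum_q\max_t\Pr[Q=q,\ T_i=t].$$

With oracle $A$ we can approximate each $\beta_i$ to any precision, uniformly in $j$, by simulating all coin sequences until the unfinished runs have small total probability. So we can find an index $u$ with $\beta_u\le\min_i\beta_i+p/2$. Let $d(j)$ list first $X_j-G_u$ and then $G_u$, each by increasing length. By Proposition 3, we have $d(j)=\pi_j$ for some active $j$. Fix this $j$.

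Let $\rho$ be a presentation of $b^+\cup X_1\cup\cdots\cup X_{j-1}\cup(X_j-G_u)$. Then $D\rho$ is a presentation of $K_{j,\,mr-r+T_u}$. Let $v(q,t)$ be the probability that $M$, started in state $q$, converges on $\rho$ to a name of $K_{j,\,mr-r+t}$. Since $\sum_tv(q,t)\le1$,
$$p\le\sum_{q,t}\Pr[Q=q,\ T_u=t]\,v(q,t)\le\beta_u .$$
Hence $\beta_i\ge p/2$ for every $i$.

The best estimate of $T_i$ from $Q$ is thus correct with probability at least $p/2$. If $T_i$ and $Q$ were independent, it would be correct with probability $1/r\le p/4$. Write $\mathrm{kl}$ for binary relative entropy in bits. The data processing inequality gives
$$I(T_i;Q)\ \ge\ \mathrm{kl}\left(\frac p2,\frac p4\right)\ \ge\ \frac p2-\frac p{4\ln2}\ >\ \frac p8,$$
where the middle step uses $x\ln(x/z)\ge x-z$ with $x=1-p/2$ and $z=1-p/4$. As the $T_i$ are independent,
$$\log_2\gamma_M(N)\ \ge\ I(T_1,\ldots,T_m;Q)\ \ge\ \sum_iI(T_i;Q)\ \ge\ \frac{mp}8 .\qquad\square$$

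## 6 Orders That Permit Forgetting

Bounded width does not keep the memory of computable learners small. We now find the condition on the inclusion order that does, with memory measured by $\gamma_M$. We begin by extending Proposition 9 of Kapur and Bilardi.

**Proposition 6.** An RCC learnable family $F$ with finitely many incomparable pairs has a computable RCC learner $M$ whose state consists of its guess and a fixed number of bits. Moreover, $\gamma_M(N)=O(N^2)$.

*Proof.* Let $f$ be a computable full-range l.u.b. function. Let $E$ be the finite set of languages that occur in incomparable pairs, and put $V(S)=\{K\in E:S\subseteq K\}$. Having read the set $S$, the learner is in state $(g,V(S))$. It starts in $(0,E)$, and it can update the second component from each new string $s$.

If $s\in L_g$, the learner keeps its guess. Otherwise it searches a fixed effective list of all finite sets for the first $S'\subseteq L_g$ with $V(S')=V(S)$, and guesses $f(S'\cup\{s\})$.

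We show by induction that after each string the guessed language is an l.u.b. of the data. Only a change of guess needs attention. The search ends because $S\subseteq L_g$. The sets $S\cup\{s\}$ and $S'\cup\{s\}$ have the same upper bounds in $E$. A language of $F-E$ is comparable with $L_g$, so if it contains $s$, it contains $L_g$ and hence both sets. The two sets therefore have the same upper bounds in $F$, which completes the induction.

Each $L\in F$ is an l.u.b. of some finite set. Add to that set a string of $L-K$ for each of the finitely many $K$ incomparable with $L$. Once these strings have appeared in a presentation of $L$, the only l.u.b. of the data is $L$. So the learner converges correctly.

On data from a set $X$ of $N$ strings, every guessed language is an l.u.b. of a nonempty subset of $X$. Those outside $E$ form a chain, and by minimality they have distinct nonempty intersections with $X$. So at most $N+|E|$ languages are guessed. Each new index is determined by the previous guessed language, the subset $V(S)$ of $E$, and the new string. This allows $O(N^2)$ states. □

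We say that $F$ *embeds* in a partial order $P$ if $(F,\subseteq)$ is isomorphic to an induced suborder of $P$. A *stack of pairs* is an order made of two-element antichains, each lying wholly above or wholly below each of the others. It is *ascending* or *descending* if these antichains form an infinite increasing or decreasing sequence. The next fact is a routine application of Ramsey's theorem.

**Proposition 7.** A partial order with infinitely many incomparable pairs has one of the following as an induced suborder:

(a) an infinite antichain;

(b) an infinite increasing sequence, with a point incomparable to all its terms;

(c) an infinite decreasing sequence, with such a point;

(d) an ascending or a descending stack of pairs.

*Proof.* If some point is incomparable with infinitely many others, Ramsey's theorem applied to these gives (a), (b) or (c).

Otherwise each point lies in finitely many incomparable pairs. We can then choose disjoint incomparable pairs one after another, so that each new point is comparable with all points of the earlier pairs. A point comparable with both members of an incomparable pair lies above both or below both. The two points of a later pair lie on the same side, since they are incomparable. The chosen pairs are thus linearly ordered, and a monotone subsequence gives (d). □

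**Proposition 8.** For each order in Proposition 7, there is an RCC learnable family that embeds in it and whose computable learners $M$ all satisfy $\gamma_M(N)\ge\binom N{\lfloor N/2\rfloor}$ for $N\ge2$. In cases (b), (c) and (d), they satisfy $\gamma_M(N)\ge2^N$.

*Proof.* (a) Take $a^*$ and all languages $D\cup\{b^{|D|}\}$, where $D\subseteq a^+$ is finite and nonempty. This is an antichain, so any indexing is sorted. Distinct sets $D,D'$ of the same size must lead to different states, since the input may continue with $b^{|D|}$ forever. The bound follows.

In the remaining cases, every block will be admissible, and for each active $j$ the family will contain a language $Z_j\supseteq X_j$ together with $Z_j-\{y_j\}$. The bound $2^N$ then follows from Proposition 5 with $\sigma$ empty. Each family is indexed by means of $j_1,j_2,\ldots$, so it remains to check its order and its RCC learnability.

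(b) Take $a^*$ and, for $j=j_t$, the languages
$$Z_j=\{b\}\cup X_{j_1}\cup\cdots\cup X_{j_t}\quad\text{and}\quad Z_j-\{y_j\}.$$
The latter languages form an increasing sequence, and $a^*$ is incomparable with them all. Listing $a^*$ and then this sequence gives a sorted indexing.

(c) Take $a^*$ and, for $j=j_t$, the languages
$$Z_j=\{b^u:u\ge t\}\cup\bigl(a^+-\{y_{j_1},\ldots,y_{j_{t-1}}\}\bigr)\quad\text{and}\quad Z_j-\{y_j\}.$$
The latter languages form a decreasing sequence. None contains the empty string, and each contains powers of $b$, so $a^*$ is incomparable with them all.

Map a nonempty admissible set $S\subseteq a^*$ to $a^*$. Any other nonempty admissible $S$ contains some $b^u$ with $u\ge1$, so its upper bounds are among the $2u$ languages with $t\le u$. Map it to the smallest of these upper bounds. This is a computable l.u.b. function. It is full-range, since for $j=j_t$ it maps $\{b^t\}$ to $Z_j-\{y_j\}$ and $\{b^t,y_j\}$ to $Z_j$.

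(d) Let $\prec$ be the usual order of the positive integers in the ascending case, and its reverse in the descending case. Put
$$Y_j=X_j\cup\{b^t:j_t=j\},\qquad B_j=\bigcup_{i\prec j}Y_i .$$
The sets $Y_j$ partition $a^+\cup b^+$, and the part containing a given string can be computed. *Level $j$* of the family contains $B_j\cup X_j$. If $j$ is active, it also contains $Z_j=B_j\cup Y_j$ and $Z_j-\{y_j\}$.

If $i\prec j$, every language of level $i$ is a proper subset of every language of level $j$. Each level is either a single language, or an incomparable pair with $Z_j$ above it. So the family embeds in the stack.

Given a nonempty admissible $S$, let $j$ be the $\prec$-greatest number such that $S$ meets $Y_j$. No language of a lower level contains $S$. If $S\cap Y_j\subseteq X_j$, map $S$ to $B_j\cup X_j$. Otherwise $j$ is active, and $y_j$ can be computed. In that case map $S$ to $Z_j$ if $y_j\in S$, and to $Z_j-\{y_j\}$ if not. This is a computable l.u.b. function. Its values on the blocks $X_j$ and on the sets $\{b^t\}$ and $\{b^t,y_{j_t}\}$ show that it is full-range. □

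Propositions 6, 7 and 8 yield our last characterization.

**Theorem 6.** For a partial order $P$, the following are equivalent.

(i) $P$ has finitely many incomparable pairs.

(ii) Every RCC learnable family that embeds in $P$ has a computable RCC learner $M$ with $\gamma_M(N)=O(N^2)$.

(iii) Every RCC learnable family that embeds in $P$ has a computable learner $M$ with $\gamma_M(N)<\binom N{\lfloor N/2\rfloor}$ for some $N\ge2$.

Theorem 6 counts all the information in the state, including whatever is coded in the guess. If such coding is free and only stored examples are counted, Theorem 4 shows that two incomparable ascending chains already defeat every constant bound. We have not classified all partial orders for that measure.
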